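# Flat-Rate Crossing Costs on a Map

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shortest path problem with flat-rate crossing costs, a route pays the weights of its arcs and a one-time fee for each region it meets. The problem is NP-hard when regions are arbitrary sets of arcs. We ask whether it stays hard on a *map*, where the network is planar and the regions are disjoint, connected countries.

We show that it is strongly NP-hard, even if every country meets two airway segments, all fees are equal, and every segment can be flown both ways at weights within a factor $1+\varepsilon$. The hardness depends on *laps*, in which a piece of the route and a curve inside one country together separate origin from destination. For planar networks and connected, possibly overlapping regions, one minimum-cost flow computation finds a route at least as cheap as every route without laps. This route is optimal if origin and destination can be joined by a curve that avoids the network and the regions. On such instances, affine functions of the flown distance are the only tractable tariffs, unless P = NP. Flat rates on general maps with exactly symmetric weights remain open.

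## 1 Introduction

This paper concerns the shortest path problem with crossing costs (SPPCC), which Blanco, Borndörfer, Hoàng, Kaier, Schlechte and Schlobach [4] proposed as a model of overflight charges. In its flat-rate variant **SPPCC/C/·**, a region charges a fixed fee once, however often the route enters it. Blanco et al. note that this variant contains the minimum label path problem, which is hard even to approximate [11], and they solve it by Branch & Bound. Their hardness argument lets a region be scattered arbitrarily over the network. We ask what happens when the regions are countries on a map.

On a map, each half of the objective is easy. Without fees we have an ordinary shortest path problem. If instead movement inside a country is free and unrestricted, no country needs to be entered twice, and we have a node-weighted shortest path problem. With both halves present, it can pay to leave a non-convex country and return later. The cost of a subpath then depends on the rest of the route.

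The closest earlier work concerns paths that meet few connected obstacles, with no charge for length. That problem is NP-hard [7, 8], but the hard instances must use overlapping obstacles. Kumar, Lai and Arora [15] treated disks in a strip by means of disjoint paths and cuts. Kumar, Lokshtanov, Saurabh, Suri and Xue [14] reformulated the general case as hitting the cycles of obstacles that separate the two terminals. Separating curves play the central role here too.

Length is taken into account by Hershberger, Kumar and Suri [12], who compute shortest paths that may cross a given number of disjoint convex obstacles. Agarwal, Kumar, Sintos and Suri [1] impose a budget on removal costs. They prove NP-hardness for that budgeted problem and approximate it for convex obstacles. One-time fees also occur in zone tariffs for public transport [19]. The sequel [5] to [4] concentrates on costs determined by entry and exit points. To our knowledge, the sum of length and flat rates has not been classified for disjoint non-convex regions.

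Our contributions, all for planar networks, are the following.

- For flat rates and connected, possibly overlapping regions:
  1. The *Face-Potential Algorithm*, which runs in strongly polynomial time and returns a route at least as cheap as every lap-free route (Theorem 1).
  2. Exact solutions when a curve from origin to destination avoids the network and the regions (Corollary 1). This covers free flight among arbitrary simple polygons when both airports lie on the boundary of the convex hull (Corollary 2).
- For flat rates on general maps:
  1. A proof of strong NP-hardness, with two segments per country, equal fees, and arbitrarily slight asymmetry between the two directions of a segment (Theorem 2).
- For tariffs that depend on the flown distance, on maps where such a curve exists:
  1. A dichotomy: affine tariffs are polynomial, and every other fixed tariff is strongly NP-hard (Theorem 3).

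According to [4], about 70 countries charged flat rates in 2016, and repeated entries into non-convex airspaces are common. Our results show that for flat rates on planar networks, repeated entries alone cause no difficulty. A route may weave through any number of countries any number of times, provided that it makes no laps. Tractability does depend on the form of the tariff: one step or one cap destroys it.

Section 2 defines maps and laps. Section 3 presents the algorithm and its consequences, and Section 4 proves the hardness results.

## 2 Combinatorial Model

Let $G=(V,E)$ be a connected loopless multigraph, drawn without crossings on the sphere, with distinct nodes $s$ and $t$. All curves are piecewise linear. We call the edges of $G$ *segments*. A segment carries an arc in both directions, in one, or in neither. These arcs form a digraph $D=(V,A)$ with weights $\varphi_a>0$. A *route* is a simple directed $(s,t)$-path, and we assume that one exists.

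A *region* is a set $R\subseteq E$, standing for all arcs on these segments. Each region in a given family $\mathcal R$ has a *rate* $\gamma_R\ge 0$. Segments outside all regions are free of charge. The problem **SPPCC/C/·** asks for a route $p$ that minimizes
$$c(p)=\varphi(p)+\sum_{R\in\mathcal R:\ R\cap p\neq\emptyset}\gamma_R,\qquad\text{where }\varphi(p)=\sum_{a\in p}\varphi_a .$$

Let $G^*$ be the dual graph. We write $G^*[R]$ for the subgraph formed by the duals of the segments in $R$. Its node set $F(R)$ consists of the faces incident to these segments.

**Definition 1.** A region $R$ is *connected* if $G^*[R]$ is connected. A *territory* of $R$ is a connected open subset of the sphere that meets exactly the segments of $R$. An instance is a *map* if its regions are pairwise disjoint and have pairwise disjoint territories, each homeomorphic to a disk. The regions of a map are called *countries*.

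A region with a territory is connected. Indeed, any two of its segments are joined by a curve in the territory that avoids the nodes and crosses segments transversally, and this curve traces a walk in $G^*[R]$. All regions in this paper are connected.

Give each segment $e$ a reference direction, and let $l(e)$ and $r(e)$ be the faces on its left and right. A route $p$ has a signed incidence vector $\chi^p\in\{0,\pm1\}^E$. For a walk $W$ in $G^*$ and $y\in\mathbb Z^E$, let $\langle W,y\rangle$ be the sum of $\pm y_e$ over the crossings of $W$, with a plus sign when $e$ is crossed from right to left. We use two standard facts of planar duality.

- **(D1)** An integral vector $z$ is a circulation in $G$ if and only if $z_e=h(l(e))-h(r(e))$ for some integral function $h$ on the faces.
- **(D2)** For a cycle $C$ of $G^*$ and a route $p$, the value $\langle C,\chi^p\rangle$ is $\pm1$ if $C$ separates $s$ from $t$, and $0$ otherwise.

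If $G^*[R]$ contains a cycle separating $s$ from $t$, every route meets $R$, and we call $R$ *separating*. For every other region, (D2) shows that $\langle W,\chi^p\rangle$ vanishes on closed walks in $G^*[R]$. Its value on an arbitrary walk in $G^*[R]$ therefore depends only on the two ends.

**Definition 2.** The *lap number* of a route $p$ in a non-separating region $R$ is
$$\lambda_R(p)=\max\{\langle W,\chi^p\rangle : W\text{ is a walk in }G^*[R]\}.$$
For a separating region we put $\lambda_R(p)=1$. The route *laps* $R$ if $\lambda_R(p)\ge2$. It is *lap-free* if it laps no region.

**Example 1.** Let $R$ be a non-separating country whose territory is a thin strip. Suppose that a route zigzags across the strip, so that its crossings alternate in direction when read along the strip. Then $\lambda_R=1$, whatever the number of crossings. Now let the strip point away from $s$, and let a route spiral out of $s$ and cross it twice, both times clockwise. Then $\lambda_R=2$.

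**Lemma 1.** *Let $p$ be a route and $R$ a connected region.*

1. *We have $\lambda_R(p)\le|R\cap p|$, and $\lambda_R(p)=0$ if and only if $p$ avoids $R$.*
2. *If $p$ laps $R$, then $s$ and $t$ are separated by a simple closed curve made of a piece of $p$ and a curve that meets $G$ only in interior points of segments of $R$. If $R$ has a territory, the latter curve can be chosen inside it.*

**Proof.** Part 1 is clear for separating regions. Otherwise the maximum in Definition 2 is attained by a simple dual path, which gives the upper bound. If $p$ uses a segment of $R$, then crossing this one segment in the appropriate direction is a walk of value $1$.

For Part 2, draw a simple dual path of value at least $2$ as a simple curve. If $R$ has a territory, both end faces meet it. We may then use a simple curve in the territory between these faces instead, since the value depends only on the ends.

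Two consecutive crossings of the curve with $p$ have the same sign. The piece of the curve between them is thus attached to the left side of $p$ at one end and to the right side at the other. It is otherwise disjoint from $p$. Together with the piece of $p$ between the same two points, it forms a simple closed curve $Z$. Because the attachments are on opposite sides, the initial and final parts of $p$ leave $Z$ on opposite sides of $Z$. They do not meet $Z$ again, so $Z$ separates $s$ from $t$. ∎

A *slit* is a segment from $s$ to $t$ that carries no arc. It is *free* if it belongs to no region. By Lemma 1, only regions that contain the slit can be lapped.

If a simple curve from $s$ to $t$ avoids all territories and meets the network only at its ends, we can add it to $G$ as a free slit. The routes are unchanged, and the regions keep their territories and so remain connected. The curve may follow borders between countries. Territories containing $s$ or $t$ can be discarded beforehand, as every route pays for them.

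## 3 Algorithms

### 3.1 Face-Potential Algorithm for connected regions

The idea is to charge $\gamma_R\lambda_R(p)$ for region $R$. By Lemma 1, this is the correct fee unless $p$ laps $R$. When routes are encoded by potentials on the faces, the lap number is a maximum minus a minimum, which is a convex function.

Face potentials are a classical tool for planar flows [10, 13]. Our two auxiliary variables per region follow Lawler's construction for hypergraph cuts [16].

Formally, fix a route $p_0$ and write $\chi^0=\chi^{p_0}$. For each region $R$, search $G^*[R]$ to find integers $o_R(g)$, $g\in F(R)$, such that
$$o_R(l(e))-o_R(r(e))=\chi^0_e\qquad(e\in R).$$
By (D2), such integers exist exactly when $R$ is non-separating. Separating regions add a constant to the objective, and we remove them.

For a function $h$ on the faces, put
$$y_e(h)=\chi^0_e+h(l(e))-h(r(e)).$$
Let $\varphi_e^+$ and $\varphi_e^-$ be the weights of the arcs along and against the reference direction of $e$. A missing arc has weight $\infty$, with $\infty\cdot0=0$. Consider the program
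$$
\begin{aligned}
\min\quad&\sum_{e\in E}\Big(\varphi_e^+\max\{0,y_e(h)\}+\varphi_e^-\max\{0,-y_e(h)\}\Big)+\sum_{R\in\mathcal R}\gamma_R\,(h_R^+-h_R^-)\\
\text{s.t.}\quad&h_R^-\le h(g)+o_R(g)\le h_R^+\qquad(R\in\mathcal R,\ g\in F(R)).
\end{aligned}\tag{1}
$$

We use minimum-cost flow duality in the following form [2, Chapter 9]. Let $b_k\in\mathbb Z$ and $c_k\in[0,\infty]$, and suppose that the function
$$\sum_k c_k\max\{0,\ x_{i_k}-x_{j_k}-b_k\}$$
is finite somewhere. Then it has an integral minimizer. One is given by optimal node potentials for the minimum-cost circulation problem with an arc $(j_k,i_k)$ of capacity $c_k$ and cost $b_k$ for each $k$. It can be found in strongly polynomial time [17].

Program (1) has this form. Its constraints are terms with $c_k=\infty$, and they imply $h_R^+-h_R^-\ge0$. It has a solution of finite value with $h=0$. The circulation network has size $O(|E|+\sum_R|R|)$, which is linear for maps.

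> **Algorithm 1** Face-Potential Algorithm
>
> **Input:** a plane instance with connected regions. **Output:** a route $p$.
>
> 1. Find any route $p_0$.
> 2. Compute the offsets $o_R$ and remove the separating regions.
> 3. Compute an integral optimal solution of (1), with face potentials $h$.
> 4. Return any route that uses only arcs carrying positive flow in $y(h)$.

**Theorem 1.** *For a plane network with connected, possibly overlapping regions, Algorithm 1 runs in strongly polynomial time. It returns a route $p$ such that, for every route $q$,*
$$c(p)\le\varphi(q)+\sum_{R\in\mathcal R}\gamma_R\,\lambda_R(q).$$
*In particular, $c(p)\le c(q)$ for every lap-free route $q$.*

**Proof.** Separating regions contribute equally to both sides, so assume there are none. Let $z^*$ be the optimal value of (1). For a walk $W$ from $g$ to $g'$ in $G^*[R]$, telescoping gives
$$\langle W,y(h)\rangle=(h+o_R)(g')-(h+o_R)(g).\tag{2}$$

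Let $q$ be a route. Since $\chi^q-\chi^0$ is a circulation, (D1) gives an integral $h$ with $y(h)=\chi^q$. Let $h_R^+$ and $h_R^-$ be the maximum and minimum of $h+o_R$ on $F(R)$. By (2) and the connectivity of $G^*[R]$, their difference is $\lambda_R(q)$. Hence
$$z^*\le\varphi(q)+\sum_R\gamma_R\lambda_R(q).$$

Now take the solution computed in Step 3. By (D1), $y(h)$ is an integral $(s,t)$-flow of value one. Its cost is finite, so it uses only arcs of $D$. By flow decomposition the route $p$ of Step 4 exists. Each of its arcs carries at least one unit, so $\varphi(p)$ is at most the first sum in (1).

If $p$ uses a segment $e\in R$, then (2) yields $h_R^+-h_R^-\ge|y_e(h)|\ge1$. The fees of $p$ are therefore at most the second sum in (1). Thus $c(p)\le z^*$. The last statement follows from Lemma 1. ∎

### 3.2 Exact solutions with few lapped regions

The ABC-Search of [4] may branch on any region. By Theorem 1, it suffices to branch on lapped ones.

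**Corollary 1.** *Consider a plane network with connected regions.*

1. *If there is a free slit, Algorithm 1 returns an optimal route.*
2. *If there is a slit that belongs to $k$ regions, $2^k$ calls of Algorithm 1 find an optimal route.*
3. *If some optimal route laps at most $j$ regions, at most $(|\mathcal R|+1)^j$ calls find an optimal route.*

**Proof.** Let $q$ be optimal, and let $\mathcal B$ be the set of regions that it laps. Let $c'$ be the objective with the rates of $\mathcal B$ set to zero. Applied to $c'$, the algorithm returns a route $p$ with $c'(p)\le c'(q)$. Since $q$ meets all regions of $\mathcal B$,
$$c(p)\le c'(p)+\sum_{R\in\mathcal B}\gamma_R\le c'(q)+\sum_{R\in\mathcal B}\gamma_R=c(q).$$
We try all candidates for $\mathcal B$ and keep the cheapest route. In Parts 1 and 2, every member of $\mathcal B$ contains the slit. ∎

### 3.3 Free flight

In free flight there is no network. We are given simple polygons in the plane, each with a rate. A curve costs its Euclidean length plus the rates of the polygons whose interiors it meets.

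**Corollary 2.** *Suppose that $s$ and $t$ lie on the boundary of the convex hull of $s$, $t$ and the polygons. Then a cheapest curve from $s$ to $t$ can be found in polynomial time on a real RAM. The polygons may be non-convex and may overlap.*

**Proof.** Fix the set of polygons to be paid for, and consider a shortest curve avoiding the interiors of the others. Near any point that is not a polygon vertex, the permitted area is an intersection of half-planes and so is convex. The curve therefore bends only at polygon vertices.

Let $G$ be the arrangement of all line segments joining two points among $s$, $t$ and the polygon vertices, with Euclidean weights in both directions. It has polynomial size and contains a cheapest curve as a route. The interiors of the polygons are territories, and a free slit can be drawn outside the convex hull. Corollary 1 applies. ∎

## 4 Complexity Analysis

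Both reductions start from a layered form of the planar independent set problem. A *layered graph* $H$ is drawn without crossings so that its vertices lie on horizontal lines $1,\dots,L$ and each edge runs straight between two consecutive lines. We write an edge as $uv$ with $u$ below $v$. Each edge is either a *conflict* or a *tie*, subject to two rules:

- Each line contains an endpoint of at most one tie.
- If $uv$ is a tie, the only other edge at $u$ is one conflict going down, and the only other edge at $v$ is one conflict going up.

Put $\omega_v=0$ if $v$ is the upper end of a tie, and $\omega_v=1$ otherwise. A vector $x\in\{0,1\}^{V(H)}$ is *admissible* if $x_u\le x_v$ for every tie $uv$. Define
$$\Phi(x)=\sum_{\text{conflicts }uv}x_ux_v-\sum_v\omega_vx_v .$$

**Lemma 2.** *Given a layered graph, it is NP-hard to compute the minimum of $\Phi$ over the admissible vectors.*

**Proof.** Let $H'$ arise from $H$ by contracting the ties. We first show that the minimum equals $-\alpha(H')$, where $\alpha$ is the independence number. Lowering $x_v$ to $x_u$ on a tie does not increase $\Phi$. So we may assume that $x$ describes a vertex set $X$ of $H'$. Then $\Phi(x)=e(X)-|X|$, where $e(X)$ counts the edges inside $X$. Deleting one end of each such edge leaves an independent set. Hence $\Phi(x)\ge-\alpha(H')$, with equality for a maximum independent set.

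Computing $\alpha(H_0)$ for a planar graph $H_0$ is NP-hard [9]. Let $H_0$ have $m$ edges. Take a straight-line grid drawing [6], sheared so that the vertices have distinct heights. Draw a horizontal line through each vertex. In each gap between two consecutive such lines, draw $2m$ further lines and group them into $m$ consecutive pairs, one for each edge of $H_0$.

Subdivide every edge wherever it crosses a line. If an edge $e$ receives an odd number of subdivision vertices, consider the lowest gap that it traverses, and declare its piece between its own pair of lines a tie. All other pieces are conflicts. The result is a layered graph $H$.

In $H'$, each edge $e$ of $H_0$ is subdivided an even number $2k_e$ of times. Subdividing an edge twice raises $\alpha$ by exactly one [18]. Thus $\alpha(H')=\alpha(H_0)+\sum_ek_e$. ∎

Theorem 1 solves all instances whose lap numbers are at most one. In the next theorem they are at most two, by Lemma 1.

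**Theorem 2.** *For every fixed $\varepsilon>0$, **SPPCC/C/·** is strongly NP-hard on maps, even if*

1. *every country consists of exactly two segments,*
2. *all countries have the same rate, and*
3. *every segment carries both arcs, and their weights differ by a factor of at most $1+\varepsilon$.*

**Proof.** We may assume that $\varepsilon\le1$ is rational. Let $H$ be a layered graph with $\tau$ ties, and let $\delta_v$ be the number of conflicts going down from $v$. Put
$$\kappa=\sum_v(\delta_v+\omega_v),\qquad \Delta=\kappa+1,\qquad M=\lceil\Delta/\varepsilon\rceil\ge\Delta .$$
We first allow zero weights, unequal rates, and segments that meet several territories, and we remove these at the end. Every segment carries both arcs. Weights are symmetric unless stated otherwise, and unspecified weights are zero.

*The spiral.* Draw $H$ in a rectangle on the front of a vertical cylinder. Line $i$ becomes *row* $i$, running from the left side of the rectangle to the right side. Join the right end of row $i$ to the left end of row $i+1$ by a segment across the back of the cylinder. These segments are parallel and do not cross. Let $s$ be the left end of row $1$ and $t$ the right end of row $L$. We regard the cylinder as part of the sphere.

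*Gates.* Replace each vertex $v$ by a small *gate*. It consists of a left node $v^-$ and a right node $v^+$, joined by an upper branch of weight $\delta_v$ and a lower branch of weight $\omega_v$. Taking the upper branch will mean $x_v=1$.

*Conflicts.* For each conflict $uv$, create a country of rate $1$. Its territory is a thin strip along $uv$ that crosses the upper branch of $u$, the lower branch of $v$, and nothing else. These strips can be chosen disjoint because the drawing of $H$ has no crossings.

*Ties.* Let $uv$ be a tie between rows $i$ and $i+1$. The upper branch of $u$ and the lower branch of $v$ meet no territory, and they have weights $\delta_u=1$ and $\omega_v=0$. Delete both. In a thin neighborhood of the tie, insert two nodes $z^-,z^+$ joined by an upper and a lower *rung*, as in Figure 1. Add the following four segments.

| Segment | Weight in this direction | Weight in reverse |
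|---|---|---|
| $u^-\to z^-$ | $2M+1$ | $2M+1$ |
| $v^-\to z^-$ | $M$ | $M+\Delta$ |
| $z^+\to u^+$ | $M$ | $M+\Delta$ |
| $z^+\to v^+$ | $2M$ | $2M$ |

Add two countries of rate $3M$, whose territories are short strips disjoint from all others. The country $R_\downarrow$ crosses the lower branch of $u$ and the lower rung. The country $R_\uparrow$ crosses the upper rung and the upper branch of $v$.

```
row i+1 ---- v- ------ upper branch of v ------ v+ ----
             |              R_up                |
             |   .------- upper rung -------.   |
             z- <                            >  z+
             |   '------- lower rung -------'   |
             |             R_down               |
row i   ---- u- ------ lower branch of u ------ u+ ----
```

*Figure 1: The construction for a tie. The spiral continues from $u^+$ around the cylinder to $v^-$.*

The turn of the spiral from $u^+$ to $v^-$ is the *link* of the tie. No other tie touches rows $i$ and $i+1$, so the link is a chain of segments and unmodified gates. The link and the part between $u^-$ and $v^+$ shown in Figure 1 form the *block* of the tie. The whole network is a series composition of segments, unmodified gates and blocks. Every route thus traverses each block along a simple path from $u^-$ to $v^+$.

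*Traversing a block.* The *heavy cost* of a traversal consists of the fees for $R_\downarrow$ and $R_\uparrow$ and the weights in the table above, except for the summand $1$ on $u^-z^-$. All other costs are *light*, and they are non-negative.

Table 1 lists all simple paths through the block, by the order in which they visit the six named nodes. To check that it is complete, note that a path has two choices at $u^-$, two at its second node and two at its third, after which its order is forced.

*Table 1: Traversals of a block*

| Nodes visited | Heavy cost | $(x_u,x_v)$ |
|---|---|---|
| $u^-u^+v^-v^+$ | $3M+3M=6M$ | $(0,1)$ |
| $u^-u^+v^-z^-z^+v^+$ | $3M+M+2M=6M$ by the lower rung, $9M$ by the upper | $(0,0)$ |
| $u^-z^-z^+u^+v^-v^+$ | $2M+3M+M=6M$ by the upper rung, $9M$ by the lower | $(1,1)$ |
| $u^-z^-z^+v^+$ | $2M+3M+2M=7M$ | |
| $u^-u^+z^+v^+$ | $3M+(M+\Delta)+2M=6M+\Delta$ | |
| $u^-z^-v^-v^+$ | $2M+(M+\Delta)+3M=6M+\Delta$ | |
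| $u^-z^-v^-u^+z^+v^+$ | $2M+2(M+\Delta)+2M=6M+2\Delta$ | |
| $u^-u^+z^+z^-v^-v^+$ | $3M+2(M+\Delta)+3M=8M+2\Delta$ | |

Call a route *proper* if its heavy cost is $6M$ in every block. Since $M\ge\Delta$, every other route costs at least $6M\tau+\Delta$.

A proper route traverses every link, and hence every unmodified gate. Its branches at these gates, together with the last column of Table 1, define an admissible vector $x$. Every admissible vector arises in this way.

*Cost of a proper route.* The light weights at a vertex $v$ amount to $\delta_vx_v+\omega_v(1-x_v)$. This holds also at the ends of a tie, where the summand $1$ replaces the deleted upper branch. The country of a conflict $uv$ is met exactly when $x_u=1$ or $x_v=0$, so it charges $(1-x_v)+x_ux_v$. The light cost is therefore
$$\sum_v\big(\delta_vx_v+\omega_v(1-x_v)+\delta_v(1-x_v)\big)+\sum_{\text{conflicts }uv}x_ux_v=\kappa+\Phi(x).$$
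The proper route with $x=0$ costs $6M\tau+\kappa<6M\tau+\Delta$. Thus every optimal route is proper, and the optimal value is
$$6M\tau+\kappa+\min\{\Phi(x):x\text{ admissible}\}.$$

*Normalization.* Split each territory of rate $3M$ into $3M$ parallel strips of rate $1$, all crossing the same rung and the same branch. A route meets all of them or none, so its cost is unchanged.

Next, subdivide branches and rungs until the graph is simple and each segment meets at most one territory. Put the weight of each branch on one of its pieces. We now have a map in which every country consists of two segments.

Finally, multiply all weights and rates by $K=|E|+1$ and add $1$ to every arc weight. All weights become positive, and the old cost of a route is its new cost divided by $K$ and rounded down. Opposite weights differ by a factor of at most $(M+\Delta)/M\le1+\varepsilon$. The size of the instance and all its numbers are polynomial in the size of $H$, so Lemma 2 completes the proof. ∎

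In particular, flat rates on maps admit no FPTAS unless P = NP. If Condition 1 is dropped, we may also require the arcs of each country to form a connected subnetwork. It suffices to join its two segments inside the territory by a segment of prohibitive weight.

We now turn to other tariffs. Fix a non-decreasing function $f:[0,\infty)\to[0,\infty)$ that maps rationals to rationals. In the problem **SPPCC/$f$/F**, each arc has a distance $d_a\ge0$, given independently of its weight as in [4]. Each region $R$ met by $p$ charges $f\big(\sum_{a\in R\cap p}d_a\big)$.

**Theorem 3.** *If $f$ is affine, **SPPCC/$f$/F** is solvable in polynomial time on plane networks with connected regions and a free slit. Otherwise it is strongly NP-hard on maps with a free slit, even with symmetric weights and distances and four segments per country.*

**Proof.** Let $f(x)=b_0+b_1x$, where necessarily $b_0,b_1\ge0$. As in [4, Proposition 1], add $b_1d_a$ to $\varphi_a$ for each region containing $a$. What remains is a flat rate $b_0$, and Corollary 1 applies. This also works if each region has its own affine tariff.

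Now let $f$ be non-affine. Then there are rationals $\xi\ge0$ and $\eta>0$ with
$$J=f(\xi)-2f(\xi+\eta)+f(\xi+2\eta)\ne0.$$
Otherwise $f$ would be affine on the non-negative multiples of $1/k$ for every $k$. It would then be affine on the non-negative rationals, and by monotonicity everywhere. For $\sigma,\sigma'\in\{0,1\}$ we have
$$f\big(\xi+\eta(\sigma+\sigma')\big)=f(\xi)+\big(f(\xi+\eta)-f(\xi)\big)(\sigma+\sigma')+J\sigma\sigma'.\tag{3}$$

We use (3) to encode a quadratic function on a planar graph. Minimizing such functions is a classical hard problem [3], and chains of two-way choices are a standard device for colored paths (see, e.g., [7]).

Given a layered graph $H$, draw its rows in a rectangle in the plane. Join consecutive rows alternately along the right and the left side. Let $s$ and $t$ be the ends of the resulting path, and add a free slit outside the rectangle. Replace every vertex by a gate. Routes now correspond bijectively to vectors $x\in\{0,1\}^{V(H)}$.

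For every edge $uv$ of $H$, whether conflict or tie, let a thin strip follow $uv$ and cross *both* branches of both gates. At each gate, strips arriving from above use its left half and strips arriving from below use its right half. Each ends just beyond the far branch, so the strips are disjoint. After subdividing the branches, we have a map whose countries consist of four segments each.

At each of its two gates, give one segment of such a country distance $\xi/2$ and the other $\xi/2+\eta$. Every route meets the country and pays (3). Depending on where we place the longer segments, $\sigma$ is $x_u$ or $1-x_u$, and $\sigma'$ is $x_v$ or $1-x_v$. We can therefore make the coefficient of $x_ux_v$ equal to $|J|$ for conflicts and to $-|J|$ for ties.

The coefficient of each $x_v$ can be set freely by choosing positive weights for the two branches of $v$. We can thus arrange that a route costs a known constant plus $|J|\,\Psi(x)$, where
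$$\Psi(x)=\Phi(x)+\sum_{\text{ties }uv}x_u(1-x_v).$$
If a tie has $x_u=1$ and $x_v=0$, setting $x_u=0$ does not increase $\Psi$ and affects no other tie. Hence the minimum of $\Psi$ is the minimum of $\Phi$ over the admissible vectors. Since $f$ is fixed, all numbers have bounded denominators and polynomial magnitude. Lemma 2 completes the proof. ∎

## 5 Conclusions

Flat-rate crossing costs remain strongly NP-hard when the regions are countries on a map. On planar networks with connected regions, however, one minimum-cost flow computation suffices whenever some optimal route is lap-free. Table 2 summarizes the results.

*Table 2: Results for planar networks and connected regions*

| Tariff | Instances | Result |
|---|---|---|
| Flat | Some optimal route has all lap numbers at most 1 | Strongly polynomial (Theorem 1) |
| Flat | Maps with all lap numbers at most 2 | Strongly NP-hard (Theorem 2) |
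| Flat | A slit belongs to $k$ regions | $2^k$ flow computations (Corollary 1) |
| Affine in flown distance | Free slit | Polynomial (Theorem 3) |
| Fixed and non-affine in flown distance | Maps with a free slit | Strongly NP-hard (Theorem 3) |

Theorem 2 needs a slight asymmetry between the two directions of some segments, such as wind produces in flight planning. With $\Delta=0$, three more traversals in Table 1 have heavy cost $6M$, and the reduction fails. We have not determined the complexity of flat rates on general maps with exactly symmetric weights.
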